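\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rd}{R_{\mathrm{diff}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\allowdisplaybreaks

\begin{document}

\title{A Martingale Proof of the Gaussian Limit for Sequential
Nearest-Neighbor Change-point Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online change-point tests based on nearest neighbor graphs are calibrated
through a theorem of Chu and Chen: when in-degrees are bounded, the weighted
and difference edge-count statistics of a sliding window converge to
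independent Gaussian random fields. We give a short martingale proof of joint
asymptotic normality, valid on any sample space, in which the only limit
theorem used is L\'evy's continuity theorem. We also show that the statement
needs correction. The two fields are independent within a window but can be
correlated across overlapping windows, even for uniform data on an interval.
Moreover, bounded in-degree guarantees neither a nondegenerate in-degree
variance nor convergence of the covariances. We verify both properties for
multivariate data with a density. If every window is instead given its own
independent random permutation, the full conclusion, independence included,
holds whenever the in-degree variance is nondegenerate.
\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{onitoring} a stream of vectors, images or networks requires a
threshold that keeps false alarms rare, although the distribution of the data
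is unknown. The nearest neighbor approach of \cite{chen2019,chuchen2022} builds
the directed $k$-nearest neighbor ($k$-NN) graph on the latest $L$
observations, splits them at a candidate change-point, and counts the edges on
each side. Thresholds are then read off from a Gaussian approximation to these
counts.

The setting is as follows. In the absence of a change, the observations
$Y_1,Y_2,\ldots$ are independent and identically distributed. At time $n$, each
split point $t$ gives a standardized difference statistic $D_L(t,n)$ and a
standardized weighted statistic $W_L(t,n)$, defined in
Section~\ref{sec:stats}. Let $[\,\cdot\,]$ denote the integer part. The main
theorem of Chu and Chen \cite[Theorem~2]{chuchen2022} assumes bounded
in-degrees and asserts that, as $L\to\infty$, the fields
\begin{equation}\label{eq:fields}
D_L([uL],[vL]),\qquad W_L([uL],[vL]),\qquad 0<v-1<u<v,
\end{equation}
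converge in finite dimensional distributions to independent Gaussian fields
$D^\star$ and $W^\star$. The difficulty is that the graph is random and is
rebuilt as the window moves. Our aim is a direct proof that treats all windows
at once.

\subsection{Related Works}

Asymptotic normality of $k$-NN edge counts in a single multivariate sample goes
back to Schilling \cite{schilling} and Henze \cite{henze}. For a fixed graph
under random relabeling, Gaussian process limits in the split point were
obtained in \cite{chuchen2019}. Wu, Cai, Chen and Zhou \cite{wu} recently
proved such limits under weaker conditions, using martingales indexed by the
split point. These results concern one window. Lemma~\ref{lem:moments} below is
a version of the moment formulas in \cite{chuchen2019,chuchen2022,wu}.

For sliding windows, the argument outlined in \cite{chen2019,chuchen2022} has
three stages. The edge indicators are replaced by a locally dependent Bernoulli
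array that matches certain of their joint probabilities. Stein's method is
applied to that array. One then returns to the graph by conditioning on all
out-degrees.

The closest precedent for our argument is due to Chatterjee
\cite{chatterjee}. His version of Stein's method gives normal approximations
for functionals of a Euclidean $k$-NN graph, and we take from him the
observation that two points interact only if they share a neighborhood of
bounded size. Doob martingales were used for random geometric graphs in
\cite{kestenlee,py2001}, and were combined with stability bounds for
cross-validation in \cite{austern}. We also use McLeish's product identity
\cite{mcleish}, random thinning in the manner of Clarkson and Shor
\cite{clarkson}, and, in the appendices, local Poisson approximation as in
\cite{py2003}.

\subsection{Our contributions}

We reveal the observations in their order of arrival. Any linear combination of
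the statistics then becomes a martingale with bounded increments. The key point
is that its quadratic variation, decomposed in the same way, has bounded
increments too. This gives a Gaussian approximation with error $O(L^{-1/2})$
for characteristic functions (Theorem~\ref{thm:main}). The proof needs no
auxiliary array, no conditioning on degrees, no Stein equation and no geometry.
It consists of Lemmas~\ref{lem:moments}--\ref{lem:delete}, each proved from
scratch.

We do not prove the statement of \cite{chuchen2022} word for word, because in
that form it is false. Our version differs in three ways, and
Theorem~\ref{thm:counter} shows that each is unavoidable.
\begin{itemize}
\item For $D_L$, the variance of the in-degree must stay away from zero. This
is implicit in \cite{chuchen2022}, whose Theorem~3 divides by the limit of that
variance.
\item A limit along the whole sequence exists exactly when the covariances
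converge. We prove that they do within a window, and across windows for
multivariate data with a density.
\item Independence holds within a window, but can fail between overlapping
windows.
\end{itemize}
The last two qualifications disappear if the labels of different windows are
permuted independently (Theorem~\ref{thm:conv}(b)).

Section~\ref{sec:stats} introduces the statistics, and Section~\ref{sec:limit}
proves the Gaussian limit. Sections~\ref{sec:conv} and~\ref{sec:counter} treat
convergence of the covariances and the counterexamples. Their proofs are in the
appendices and are not used for Theorem~\ref{thm:main}.

\section{Test Statistics}\label{sec:stats}

\subsection{Notation}

The observations take values in a measurable space with a measurable
dissimilarity $\rho$. The integer $k\ge1$ is fixed and, as in \cite{chen2019},
neighbors are almost surely uniquely defined. For a finite index set $I$, let
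$A^I_{ij}=1$ if $i,j\in I$ are distinct and $Y_j$ is among the $k$ nearest
neighbors of $Y_i$ in $(Y_l)_{l\in I\setminus\{i\}}$, and let $A^I_{ij}=0$
otherwise. If $|I|\le k$, all other points count as neighbors. Put
\[
S^I_{ij}=A^I_{ij}+A^I_{ji},\qquad d^I_j=\sum_i A^I_{ij}.
\]
We omit the superscript when only one window is involved.

\begin{condition}\label{c:deg}
There is a constant $C$ such that almost surely $d^I_j\le C$ for all finite $I$
and all $j$.
\end{condition}

Since the data are i.i.d., this is Condition~1 of \cite{chuchen2022}. We assume
it only for the given $k$.

Split a window $I$ of size $L$ into a group $G$ of size $x$ and its complement.
With sums over ordered pairs, define
\[
R_1=\sum_{i,j\in G}S_{ij},\qquad R_2=\sum_{i,j\in I\setminus G}S_{ij},\qquad
\Rd=R_1-R_2,\qquad R_w=qR_1+pR_2,
\]
where $p=(x-1)/(L-2)$ and $q=1-p$. For $I=\{n-L+1,\ldots,n\}$ and
$G=\{i\in I:i\le t\}$, the statistics $D_L(t,n)$ and $W_L(t,n)$ are $\Rd$ and
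$R_w$, centered and divided by their unconditional standard deviations.

In \cite{chuchen2022} the counts are written with randomly permuted labels.
This leaves their law in one window unchanged, and no joint law of the
permutations of different windows is specified. We compute all counts from the
stream itself. This is the process that a stopping rule observes, and the one
whose correlation between windows is studied in
\cite[Theorem~3]{chuchen2022}. Independent permutations are covered in
Section~\ref{sec:conv}.

\subsection{Moments in one window}

For $I=\{1,\ldots,L\}$, let $\sigma_L^2=\Var(d_1)$ and $\tau_L=L\,\E S_{12}^2$.
Since $\E S_{12}=2k/(L-1)$ and $S_{12}\in\{0,1,2\}$,
\begin{equation}\label{eq:tau}
2k\le\tau_L\le4k+O(1/L).
\end{equation}

\begin{lemma}\label{lem:moments}
Assume Condition~\ref{c:deg}. Let $G,G'$ be nonempty proper subsets of one
window, and put $c_i=\one(i\in G)-|G|/L$. Primes denote the corresponding
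quantities for $G'$. Uniformly in $G$ and $G'$,
\[
\Cov(\Rd,\Rd')=\frac{4L\sigma_L^2}{L-1}\,c\cdot c',\qquad
\Cov(R_w,R_w')=\frac{2\tau_L}{L}(c\cdot c')^2+O(1),\qquad
\Cov(R_w,\Rd')=0 .
\]
\end{lemma}

\begin{proof}
All out-degrees equal $k$, so $\Rd=2\sum_{i\in G}(k+d_i)-2kL$. Hence
\begin{equation}\label{eq:diff}
\Rd-\E\Rd=2\sum_{i\in G}(d_i-k)=2\sum_ic_id_i .
\end{equation}
The $d_i$ are exchangeable with constant sum, so
$\Cov(d_i,d_j)=-\sigma_L^2/(L-1)$ for $i\neq j$. The first formula follows.

In $R_w$, an unordered pair $e$ has weight $q$, $p$ or $0$. The weights of the
pairs containing a given index add up to $q(x-1)=p(L-x-1)$. Subtracting the
constant $q(x-1)/(L-1)$ from every weight therefore gives weights $h_e$ with
\begin{equation}\label{eq:w}
R_w-\E R_w=2\sum_eh_eS_e,\qquad \sum_{e\ni i}h_e=0\ \text{ for all }i,\qquad
h_{ij}=c_ic_j+O(1/L).
\end{equation}
Here we used $\sum_eS_e=kL$. By exchangeability, $\E(S_ed_l)$ depends only on
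whether $l\in e$. The zero row sums in \eqref{eq:w} thus give the third
formula. Similarly, $\E(S_eS_{e'})=m_{|e\cap e'|}$ for some $m_0,m_1,m_2$, that
is,
\[
\E(S_eS_{e'})=m_0+(m_1-m_0)|e\cap e'|+(m_2-2m_1+m_0)\one(e=e').
\]
The zero row sums annihilate the first two terms, leaving
$\Cov(R_w,R'_w)=4(m_2-2m_1+m_0)\sum_eh_eh'_e$. We have $m_2=\tau_L/L$, and
$m_0,m_1=O(L^{-2})$ because $\sum_jS_{ij}\le k+C$. Finally,
$\sum_eh_eh'_e=\frac12(c\cdot c')^2+O(L)$.
\end{proof}

\section{The Gaussian Limit}\label{sec:limit}

\subsection{Asymptotic results}

Lemma~\ref{lem:moments} shows that $\Var(R_w)$ is always of order $L$ at the
points in \eqref{eq:fields}. The same is true of $\Var(\Rd)$ under the
following condition.

\begin{condition}\label{c:var}
$\liminf_{L\to\infty}\sigma_L^2>0$.
\end{condition}

In the notation of \cite{chuchen2022}, the limit of $\sigma_L^2$ is
$q_{k,\infty}-k^2+k$. Fix any finite set of points $(u,v)$ as in
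\eqref{eq:fields}. Let $Z_L$ be the vector of the values of both fields at
these points, and let $\Gamma_L$ be its covariance matrix. Write
$\iota=\sqrt{-1}$.

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{c:deg} and~\ref{c:var}.
\begin{enumerate}
\item[(a)] For every fixed real vector $\lambda$,
\[
\E\exp(\iota\lambda^TZ_L)=\exp(-\lambda^T\Gamma_L\lambda/2)+O(L^{-1/2}).
\]
Consequently, along any sequence $L\to\infty$, $Z_L$ converges in distribution
if and only if $\Gamma_L$ converges, and the limit is $N(0,\lim\Gamma_L)$.
\item[(b)] For each $v$, the two processes in \eqref{eq:fields} converge
jointly in finite dimensional distributions to independent Gaussian processes
$D^\star(\cdot,v)$ and $W^\star(\cdot,v)$. For $u\le u'$, put $s=u-v+1$ and
$s'=u'-v+1$. Then
\[
\Cov(D^\star(u,v),D^\star(u',v))=\sqrt{\frac{s(1-s')}{s'(1-s)}},\qquad
\Cov(W^\star(u,v),W^\star(u',v))=\frac{s(1-s')}{s'(1-s)} .
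\]
\end{enumerate}
The assertions about $W_L$ alone do not require Condition~\ref{c:var}.
\end{theorem}

We first prove a general limit theorem in terms of the effect of deleting two
observations, and then bound that effect for $k$-NN graphs.

\subsection{A central limit theorem}

For each $I\subseteq\{1,\ldots,N\}$, let $F(I)$ be a bounded real function of
$(Y_i)_{i\in I}$. Write $F$ for its value on the full set, $F_i$ for its value
with $i$ deleted, and $F_{ij}$ for its value with $i$ and $j$ deleted. Put
\[
H_{ij}=F-F_i-F_j+F_{ij}.
\]
In particular $F_{ii}=F_i$ and $H_{ii}=F-F_i$.

\begin{lemma}\label{lem:clt}
Suppose that $\sum_{i=1}^N|H_{ij}|\le K$ almost surely for every $j$. Then
\[
\E\exp\Bigl(\iota\,\frac{F-\E F}{\sqrt N}\Bigr)
=\exp\Bigl(-\frac{\Var F}{2N}\Bigr)+O(N^{-1/2}),
\]
with a constant depending only on $K$.
\end{lemma}

\begin{proof}
Let $\E_i=\E(\,\cdot\mid Y_1,\ldots,Y_i)$ and $\Delta_i=\E_i-\E_{i-1}$. We have
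$|\Delta_iX|\le(\E_i+\E_{i-1})|X|$, and by independence $\Delta_iX=0$ whenever
$X$ does not involve $Y_i$. Thus $F-\E F=\sum_iM_i$, where
$M_i=\Delta_iF=\Delta_iH_{ii}$ and $|M_i|\le2K$.

Let $V=\sum_iM_i^2$. We bound $\Delta_jV$. The terms with $i<j$ contribute
nothing, and $|\Delta_jM_j^2|\le4K^2$. For $i>j$, the variable $\Delta_iF_j$
does not involve $Y_j$, and $M_i-\Delta_iF_j=\Delta_iH_{ij}$. Therefore
\[
|M_i^2-(\Delta_iF_j)^2|=|2M_i-\Delta_iH_{ij}|\,|\Delta_iH_{ij}|
\le6K(\E_i+\E_{i-1})|H_{ij}|,
\]
and, by the tower property,
\[
|\Delta_jM_i^2|=\bigl|\Delta_j\bigl(M_i^2-(\Delta_iF_j)^2\bigr)\bigr|
\le12K(\E_j+\E_{j-1})|H_{ij}| .
\]
Summing over $i$ gives $|\Delta_jV|\le4K^2+24K^2$. Hence
$\Var V=\sum_j\E(\Delta_jV)^2\le784K^4N$.

For bounded real $y$ we have $1+\iota y=\exp(\iota y+y^2/2+O(|y|^3))$. Since
the $M_i$ are martingale differences,
\[
1=\E\prod_{i=1}^N\Bigl(1+\frac{\iota M_i}{\sqrt N}\Bigr)
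=\E\exp\Bigl(\iota\,\frac{F-\E F}{\sqrt N}+\frac V{2N}+O(N^{-1/2})\Bigr).
\]
Now $0\le V/N\le4K^2$ and $\E|V-\E V|/N=O(N^{-1/2})$. We may therefore replace
$V$ by $\E V=\Var F$ at a cost of $O(N^{-1/2})$.
\end{proof}

\subsection{Deleting two observations}

\begin{lemma}\label{lem:delete}
Assume Condition~\ref{c:deg}. Let $J\subseteq\{1,\ldots,N\}$ with $|J|\ge k+2$,
and let $w_{lm}\in[-1,1]$ be nonrandom. Then
$F(I)=\sum_{l,m}w_{lm}A^{I\cap J}_{lm}$ satisfies the hypothesis of
Lemma~\ref{lem:clt} with $K=4k(k+2)(4C+1)$.
\end{lemma}

\begin{proof}
For $l\in J$, let $\mathcal N_l$ consist of $l$ and its $k+1$ nearest neighbors
in $J$. We claim that each $j\in J$ lies in at most $4C+1$ of these sets. Fix
the data, keep $j$, and keep every other index of $J$ independently with
probability $1/2$. If $j\in\mathcal N_l\setminus\{l\}$, then $l$ points to $j$
in the thinned $k$-NN graph with probability at least $1/4$. Indeed, it is
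enough to keep $l$ and, if $j$ has rank $k+1$, to drop the nearest neighbor of
$l$. The in-degree of $j$ in the thinned graph is at most $C$, and taking
expectations proves the claim.

Write $F(I)=\sum_{l\in J}\xi_l(I)$ with
$\xi_l(I)=\sum_mw_{lm}A^{I\cap J}_{lm}$, so that $|\xi_l|\le k$. Deleting an
index outside $\mathcal N_l$ does not change $\xi_l$, whether or not one other
index has been deleted. Thus $\xi_l$ contributes to $H_{ij}$ only if both $i$
and $j$ lie in $\mathcal N_l$, and then by at most $4k$. For fixed $j$ there
are at most $4C+1$ choices of $l$, and for each of them $k+2$ choices of $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $N$ be the last index in the windows concerned, so that $N$ is of order
$L$. For two splits of one window at fractions $s\le s'$,
\begin{equation}\label{eq:cc}
c\cdot c'=Ls(1-s')+O(1).
\end{equation}
By Lemma~\ref{lem:moments}, \eqref{eq:tau} and Condition~\ref{c:var}, all the
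standard deviations used to form $Z_L$ are of order $\sqrt L$. Hence
$\lambda^TZ_L=(F-\E F)/\sqrt N$, where $F$ is a linear combination, with
bounded coefficients, of a fixed number of the functionals in
Lemma~\ref{lem:delete}. By the triangle inequality, Lemma~\ref{lem:clt} applies
with $K$ independent of $L$. This proves the estimate in (a), and the
equivalence follows from L\'evy's continuity theorem. For (b),
Lemma~\ref{lem:moments} and \eqref{eq:cc} show that $\Gamma_L$ converges to the
stated covariances, with zero cross-covariances. Uncorrelated jointly Gaussian
processes are independent. Condition~\ref{c:var} was used only to bound
$\Var(\Rd)$ from below. \hfill$\square$

\section{Convergence of the Covariances}\label{sec:conv}

Windows with $|v-v'|\ge1$ are disjoint and hence independent. So only
overlapping windows can prevent convergence of $\Gamma_L$. The next theorem
settles this in two cases.

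\begin{theorem}\label{thm:conv}
Assume Condition~\ref{c:deg}.
\begin{enumerate}
\item[(a)] Suppose that $Y_1$ has a density on $\mathbb R^d$ and that $\rho$ is
induced by a norm. Then Condition~\ref{c:var} holds, and the fields
\eqref{eq:fields} converge jointly in finite dimensional distributions to a
pair of jointly Gaussian fields.
\item[(b)] On any sample space, assume Condition~\ref{c:var}, and relabel each
window by its own uniform permutation, independent of the data and of the other
permutations. Then the fields \eqref{eq:fields} converge in finite dimensional
distributions to independent Gaussian fields. Their covariances are those of
Theorem~\ref{thm:main}(b) for equal $v$, and are zero for distinct $v$.
\end{enumerate}
\end{theorem}

For Euclidean data with a density, Condition~\ref{c:deg} is classical
\cite{bickel,henze}. Part (b) is the full conclusion of \cite{chuchen2022} for
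independent permutations. It does not describe a stopping rule, since it
removes the dependence between windows. The proof of Theorem~\ref{thm:conv} is
in Appendix~\ref{app:conv}.

\section{Assessment of the Original Statement}\label{sec:counter}

We now show that the three qualifications made in the introduction are needed.

\begin{theorem}\label{thm:counter}
Let $k=1$ and let $Y_1$ be uniform on $[0,1]$. Each of the following symmetric
dissimilarities satisfies Condition~\ref{c:deg} with $C=2$.
\begin{enumerate}
\item[(a)] For $\rho(y,y')=|y-y'|$, the limiting fields $D^\star$ and $W^\star$
exist and are not independent.
\item[(b)] For $\rho(y,y')=\max(y,y')+|y-y'|^4$, the variable
$D_L([3L/2],2L)$ converges to a law supported on exactly three points.
\item[(c)] There is a continuous increasing $\psi$ such that, for
$\rho(y,y')=\max(y,y')+\psi(|y-y'|)$, Condition~\ref{c:var} holds but the joint
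finite dimensional distributions of \eqref{eq:fields} do not converge.
\end{enumerate}
\end{theorem}

Adding $2$ to $\rho(y,y')$ for $y\ne y'$, and setting $\rho(y,y)=0$, turns (b)
and (c) into metrics with the same graphs. Part (b) involves a single window,
so it applies however the permutations are interpreted.

The reason for (a) can be seen from Lemma~\ref{lem:moments}. There, $R_w$ is
orthogonal to the in-degrees because all observations of the window play the
same role. An observation in the overlap of two windows influences the
in-degrees of the second window, while one outside the overlap does not. The
cancellation is then lost. Appendix~\ref{app:counter} computes what remains.

\section{Conclusion}

Joint asymptotic normality of sliding-window edge counts follows from two uses
of the same martingale decomposition and a count of the pairs of observations
that interact. The resulting fields are independent within a window, but in
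general not across windows. The run length approximations in
\cite{chuchen2022} for the generalized and max-type rules treat the two fields
as independent. We have not studied how much the correlation affects those
approximations.

\appendices

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

\subsection{Part (a)}

Let $f$ be the density. We use the following standard form of Poisson
approximation. Let $y$ be a Lebesgue point of $f$, and take $\eta L+o(L)$
independent observations. Center them at $y$ and magnify by $L^{1/d}$. On each
bounded set, the result converges in total variation to a Poisson process of
intensity $\eta f(y)$. The convergence holds jointly, with independent limits,
for disjoint groups of observations and for distinct points $y$. Indeed, the
numbers of points in the shrinking sets are multinomial with convergent means,
and the density of each such point tends to the uniform density in $L^1$.

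\emph{Condition~\ref{c:var}.} Center and magnify at $Y_1$, and fix a unit
vector $\omega$. With probability bounded away from zero, the other points in
the ball of radius $3$ consist of exactly $k$ points within $1/4$ of $\omega$
and one point within $1/4$ of $-\omega$. All $k+1$ of them then point to $Y_1$.
Since $\E d_1=k$, Condition~\ref{c:var} follows.

\emph{Covariances.} By Theorem~\ref{thm:main}, it suffices to prove that
$L^{-1}\Cov(F,F')$ converges when each of $F,F'$ is a count $R_1$ or $R_2$ at a
fixed point $(u,v)$. Put $g_i=F-F_i$ and $g'_i=F'-F'_i$. These are uniformly
bounded by Lemma~\ref{lem:delete}, and
\[
\Cov(F,F')=\sum_i\E(\Delta_ig_i\,\Delta_ig_i')
=\sum_i\bigl\{\E(\E_ig_i\,\E_ig'_i)-\E(\E_{i-1}g_i\,\E_{i-1}g'_i)\bigr\}.
\]
Each expectation in braces has the form $\E[g_i(Y)g'_i(\widetilde Y)]$, where
the stream $\widetilde Y$ agrees with $Y$ up to time $i$, or $i-1$, and is
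independent of it afterwards. By bounded convergence, it is enough to show that
this converges for $i=\lceil\eta L\rceil$. We may assume that $\eta$ lies
inside both scaled windows and is not a scaled split point.

Only the terms $\xi_l$ with $i\in\mathcal N_l$ contribute to $g_i$. Fix $a>0$,
and discard those $l$ whose $(k+1)$st neighbor is farther than $aL^{-1/d}$. Let
$\epsilon_L(a)$ be the probability that a given $l$ has such a distant
neighbor. By exchangeability, the expected number of discarded terms is
$(k+2)\epsilon_L(a)$. Poisson approximation and $f(Y_1)>0$ give
$\lim_{a\to\infty}\lim_{L\to\infty}\epsilon_L(a)=0$. Truncate $g'_i$ in the
same way.

Cut the time axis at $i$, at the window ends and at the split points. Mark each
observation by its time interval and by the streams to which it belongs. The
truncated $g_i(Y)$ is a fixed bounded function of the magnified marked
configuration within distance $2a$ of $Y_i$. The same holds for
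$g_i'(\widetilde Y)$ and $\widetilde Y_i$. Given the two centers, which are
either equal or almost surely distinct, these configurations converge jointly
in total variation. So the truncated expectation converges, and letting
$a\to\infty$ finishes the proof. \hfill$\square$

\subsection{Part (b)}

Condition on the permutations. This only rearranges the weights in
Lemma~\ref{lem:delete}, so the estimate of Theorem~\ref{thm:main}(a) holds with
the same constant. Covariances within a window are unchanged. By bounded
convergence, it remains to show that the conditional covariances between
different windows tend to zero in probability.

Let $X_\pi$ be a standardized statistic of a window with permutation $\pi$. Let
$X$ be a standardized statistic of another window, whose permutation we hold
fixed. Write $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product with
respect to the data, and let $\pi'$ be an independent copy of $\pi$. All these
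statistics have norm one, so the Cauchy--Schwarz inequality gives
\[
\bigl(\E_\pi\langle X_\pi,X\rangle^2\bigr)^2
=\bigl\langle X,\E_\pi[\langle X_\pi,X\rangle X_\pi]\bigr\rangle^2
\le\bigl\|\E_\pi[\langle X_\pi,X\rangle X_\pi]\bigr\|^2
\le\E_{\pi,\pi'}|\langle X_\pi,X_{\pi'}\rangle| .
\]
By Lemma~\ref{lem:moments},
$|\langle X_\pi,X_{\pi'}\rangle|=O((|c\cdot c'|+1)/L)$, where
$c\cdot c'=|G\cap G'|-x^2/L$ for two independent uniform groups of size $x$.
This is a centered hypergeometric variable with variance $O(L)$. The right side
therefore tends to zero. \hfill$\square$

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

In all the examples, $\rho(y,y')$ increases strictly as $y'$ moves away from
$y$ in either direction. Ties have probability zero, and each point chooses one
of its two adjacent points. Hence all in-degrees are at most $2$.

\subsection{Part (a)}

For use in (c), we treat the family
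\[
\rho_r(y,y')=\max(y,y')-r\min(y,y'),\qquad 0<r\le1 ,
\]
in which $r=1$ is the Euclidean distance. A point with left gap $g$ and right
gap $g'$ chooses its left neighbor exactly when $rg<g'$. Put $a=1+r$,
$b=1+1/r$ and $\gamma=a+b=ab$. After magnification by $L$, the gaps near a
given observation tend to independent exponential variables. Its two adjacent
points then choose it independently, with probabilities $1/a$ and $1/b$. Thus
$\sigma_L^2\to2/\gamma$.

\emph{Reduction to two expectations.} Fix $\theta\in(0,1)$. Let $I$ and $J$ be
the windows with $v=2$ and $v=3-\theta$. Split their overlap $I\cap J$ at
$t=[(2-\theta/2)L]$ into an earlier part $O_1$ and a later part $O_2$. Let
$R_w$ be the weighted count in $I$ with split point $t$, and put
\[
T=\frac1{|O_1|}\sum_{l\in O_1}d^J_l-\frac1{|O_2|}\sum_{l\in O_2}d^J_l .
\]
By \eqref{eq:diff}, $T/\sqrt{\Var T}$ is a linear combination of the two values
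of $D_L$ in the window $J$ with split points $t$ and $2L$. Its coefficients
converge, and $\Var T\sim4\sigma_L^2/(\theta L)$.

Fix $l\in O_1$ and $l'\in O_2$, and let $X=d^J_l-d^J_{l'}$. Exchangeability
within $O_1$ and within $O_2$ gives $\Cov(R_w,T)=\Cov(R_w,X)$. Interchanging
$Y_l$ and $Y_{l'}$ reverses the sign of $X$, so by \eqref{eq:w},
\[
\Cov(R_w,X)=2\sum_{i\in I\setminus\{l,l'\}}(h_{il}-h_{il'})\,\E(S^I_{il}X).
\]
The expectation takes one value $\alpha$ for $i\in J$ and one value $\beta$ for
$i\notin J$. The coefficients $h_{il}-h_{il'}$ sum to zero, and they equal $q$
for $i\notin J$. Therefore
\begin{equation}\label{eq:ab}
\Cov(R_w,T)=-2q\,|I\setminus J|\,(\alpha-\beta),\qquad
q\to\theta/2,\quad |I\setminus J|\sim(1-\theta)L .
\end{equation}

\emph{The limit of $L(\alpha-\beta)$.} Condition on $Y_l=y$ and $Y_i=y+z/L$.
After centering at $y$ and magnifying by $L$, the other observations of $I$ and
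$J$ converge locally in total variation to unit rate Poisson processes $\Pi_I$
and $\Pi_J$. These share a component of rate $\theta$ and are otherwise
independent. The variables $S^I_{il}$ and $d^J_l$ are determined by $Y_i$ and
the two nearest points on each side of $y$ in each window. The variable
$d^J_{l'}$ is asymptotically independent of them, with the same limit law
whether or not $i\in J$. Its contribution to $\alpha-\beta$ therefore cancels
in the limit. Also, $S^I_{il}\ne0$ requires that no point of $I$ lie between
$Y_l$ and $Y_i$, which has conditional probability at most $\ee^{-|z|/2}$ for
$L\ge4$. By dominated convergence,
\[
L(\alpha-\beta)\to\kappa_\theta(r):=\int_{\mathbb R}\E[S(z)\,\delta(z)]\,dz .
\]
Here $S(z)$ is the number of directed edges between $0$ and $z$ in the graph on
$\Pi_I\cup\{0,z\}$, and $\delta(z)$ is the change in the in-degree of $0$ when
$z$ is added to $\Pi_J\cup\{0\}$.

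As $\theta\to0$, the pair $(\Pi_I,\Pi_J)$ converges locally in total variation
to an independent pair. Dominated convergence gives
$\kappa_\theta(r)\to\kappa_0(r)=\int\E S(z)\,\E\delta(z)\,dz$. For $z>0$, the
edge $z\to0$ requires $(0,az)$ to contain no other point, and the edge $0\to z$
requires the same of $(-z/r,z)$. So $\E S(z)=\ee^{-az}+\ee^{-bz}$. Adding $z$
creates an edge into $0$ with probability $\ee^{-az}$. It destroys an existing
edge $y'\to0$ exactly when $y'>z/a$. Thus
\[
\E\delta(z)=\ee^{-az}-\int_{z/a}^\infty \ee^{-ay'}dy'=\ee^{-az}-\ee^{-z}/a .
\]
For $z<0$, replace $z$ by $|z|$ and interchange $a$ and $b$. Since $1/a+1/b=1$,
\[
\kappa_0(r)=\int_0^\infty(\ee^{-az}+\ee^{-bz})(\ee^{-az}+\ee^{-bz}-\ee^{-z})\,dz
=\frac12+\frac2\gamma-\frac{\gamma+2}{2\gamma+1}
=\frac{5\gamma+4}{2\gamma(2\gamma+1)}>0 .
\]
For the Euclidean distance, $\gamma=4$ and $\kappa_0(1)=1/3$.

Combining \eqref{eq:ab} with Lemma~\ref{lem:moments} yields
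\begin{equation}\label{eq:corr}
\Corr(R_w,T)=-\frac{\sqrt\theta\,(1-\theta)}{2-\theta}\,
\kappa_\theta(r)\sqrt{\frac{\gamma}{\tau_L}}+o(1).
\end{equation}
For small $\theta$ this stays away from zero, by \eqref{eq:tau}. When $r=1$,
the limiting fields exist by Theorem~\ref{thm:conv}(a), and their covariances
are the limits of $\Gamma_L$. So $W^\star(2-\theta/2,2)$ is correlated with a
linear combination of $D^\star(2-\theta/2,3-\theta)$ and $D^\star(2,3-\theta)$.
\hfill$\square$

\subsection{Part (b)}

A point with left gap $g$ and right gap $g'$ chooses its right neighbor only if
$g'<g^4$. The two gaps at an interior order statistic have density
$L(L-1)(1-g-g')^{L-2}$, so this has probability at most
$L^2\int_0^1g^4(1-g)^{L-2}dg=O(L^{-3})$. Outside an event of probability
$O(L^{-2})$, every point except the smallest therefore chooses its left
neighbor. The second smallest point then has in-degree $2$, the largest has
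in-degree $0$, and all others have in-degree $1$. Since $|d_1-1|\le1$, we get
$\sigma_L^2=2/L+O(L^{-2})$. The time indices of the two exceptional points form
a uniform ordered pair. By \eqref{eq:diff} and Lemma~\ref{lem:moments},
$D_L([3L/2],2L)$ converges to the law with masses $\frac14,\frac12,\frac14$ at
$-\sqrt2,0,\sqrt2$. \hfill$\square$

\subsection{Part (c)}

The quantity $\kappa_0(r)\sqrt\gamma$ is positive and tends to zero as $r\to0$.
We can therefore choose $r_0\in(0,1/2)$, and then $\theta$, so that
$\kappa_\theta(r)\sqrt\gamma$ is positive at $r=r_0$ and more than twice as
large at $r=1/2$. By \eqref{eq:tau} and \eqref{eq:corr}, the upper limit of
$|\Corr(R_w,T)|$ for $\rho_{r_0}$ is smaller than its lower limit for
$\rho_{1/2}$.

The dissimilarity $\rho_r$ gives the same graphs as
$\max(y,y')+\frac r{1-r}|y-y'|$. Put $\mu=r_0/(1-r_0)<1$, and choose integers
$L_m\to\infty$ with $L_{m+1}^{-1/2}<\mu L_m^{-5}$. On the interval
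$[L_m^{-5},L_m^{-1/2}]$, let $\psi(g)=g$ for odd $m$ and $\psi(g)=\mu g$ for
even $m$. Interpolate linearly between these intervals, and set $\psi(0)=0$ and
$\psi(g)=g$ for $g\ge L_1^{-1/2}$. Then $\psi$ is continuous and increasing,
with $\mu g\le\psi(g)\le g$.

For this $\psi$, a point chooses its left neighbor if $g\le g'$, and its right
neighbor if $2g'<\mu g$. Hence $\liminf_L\Prob(d_1=2)>0$, and
Condition~\ref{c:var} holds.

For $L=L_m$, all gaps in both windows lie in $[L^{-5},L^{-1/2}]$ with
probability $1-O(L^{-3})$. On that event the graphs are those of $\rho_{1/2}$
for odd $m$, and those of $\rho_{r_0}$ for even $m$. The counts are $O(L)$, so
the exceptional event changes their covariances by only $O(1/L)$. Thus
$\Corr(R_w,T)$ does not converge, and neither does $\Gamma_L$.
Theorem~\ref{thm:main}(a) shows that $Z_L$ has no limit in distribution.
\hfill$\square$

\begin{thebibliography}{99}
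\bibitem{chen2019} H.~Chen, ``Sequential change-point detection based on
nearest neighbors,'' \emph{Ann. Statist.}, vol.~47, pp.~1381--1407, 2019.
\bibitem{chuchen2022} L.~Chu and H.~Chen, ``Sequential change-point detection
for high-dimensional and non-Euclidean data,'' \emph{IEEE Trans. Signal
Process.}, vol.~70, 2022, doi:10.1109/TSP.2022.3205763; arXiv:1810.05973.
\bibitem{schilling} M.~F. Schilling, ``Multivariate two-sample tests based on
nearest neighbors,'' \emph{J. Amer. Statist. Assoc.}, vol.~81, pp.~799--806,
1986.
\bibitem{henze} N.~Henze, ``A multivariate two-sample test based on the number
of nearest neighbor type coincidences,'' \emph{Ann. Statist.}, vol.~16,
pp.~772--783, 1988.
\bibitem{chuchen2019} L.~Chu and H.~Chen, ``Asymptotic distribution-free
change-point detection for multivariate and non-Euclidean data,'' \emph{Ann.
Statist.}, vol.~47, pp.~382--414, 2019.
\bibitem{wu} C.~Wu, Z.~Cai, H.~Chen, and D.~Zhou, ``Change-point detection with
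multiple similarity graphs,'' arXiv:2612.01723, 2026.
\bibitem{chatterjee} S.~Chatterjee, ``A new method of normal approximation,''
\emph{Ann. Probab.}, vol.~36, pp.~1584--1610, 2008.
\bibitem{kestenlee} H.~Kesten and S.~Lee, ``The central limit theorem for
weighted minimal spanning trees on random points,'' \emph{Ann. Appl. Probab.},
vol.~6, pp.~495--527, 1996.
\bibitem{py2001} M.~D. Penrose and J.~E. Yukich, ``Central limit theorems for
some graphs in computational geometry,'' \emph{Ann. Appl. Probab.}, vol.~11,
pp.~1005--1041, 2001.
\bibitem{austern} M.~Austern and W.~Zhou, ``Asymptotics of cross-validation,''
arXiv:2001.11111, 2020.
\bibitem{mcleish} D.~L. McLeish, ``Dependent central limit theorems and
invariance principles,'' \emph{Ann. Probab.}, vol.~2, pp.~620--628, 1974.
\bibitem{clarkson} K.~L. Clarkson and P.~W. Shor, ``Applications of random
sampling in computational geometry, II,'' \emph{Discrete Comput. Geom.},
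vol.~4, pp.~387--421, 1989.
\bibitem{py2003} M.~D. Penrose and J.~E. Yukich, ``Weak laws of large numbers
in geometric probability,'' \emph{Ann. Appl. Probab.}, vol.~13, pp.~277--303,
2003.
\bibitem{bickel} P.~J. Bickel and L.~Breiman, ``Sums of functions of nearest
neighbor distances, moment bounds, limit theorems and a goodness of fit test,''
\emph{Ann. Probab.}, vol.~11, pp.~185--214, 1983.
\end{thebibliography}

\end{document}
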